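# The rational logit dynamic without positive utility: vanishing-noise limit, convergence rates, and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational logit dynamic is an evolutionary game dynamic on the action space $[0,1]$ whose softmax part is built on the $\kappa$-exponential function, $0<\kappa\le1$. Its limit as the noise intensity $\eta$ vanishes was known for utilities bounded below by a positive constant, with an error $O(\eta)$ on finite time intervals. We study this limit, again on finite time intervals, for Lipschitz utilities of arbitrary sign. The limit dynamic has three regimes, selected by the sign of the maximal utility. While this maximum avoids zero, the error in the variational norm is $O(\eta^{\min\{2,1/\kappa\}})$, and it is $O(\eta^2)$ under the earlier positivity assumption. Under a weak continuity condition on the utility, convergence persists when the maximum passes through zero transversally at a single best action, with every order below $2/(2+\kappa)$. None of these exponents can be raised. For $C^3$ kernels with a nondegenerate interior best action and $\kappa\le2/3$, weak convergence needs no transversality, whereas the limit dynamic can lose uniqueness for $\kappa>2/3$. We also give a trigonometric kernel for which the vanishing-noise limit does not exist.

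**Keywords:** Rational Logit Dynamic, Sign-changing Utility, Differential Inclusion.

## 1 Introduction

### 1.1 Research Background

Logit dynamics describe a population whose members revise their actions using noisy evaluations of a utility. Lahkar and Riedel [1] developed the theory for a continuum of actions. Lahkar et al. [2] and Yoshioka [3] replaced the exponential function by other logit functions and examined the resulting equilibria.

Yoshioka, Tsujimura, and Yoshioka [4] studied the trajectories of the rational logit dynamic

$$\frac{\mathrm d\mu}{\mathrm dt}=\frac{e_\kappa(\eta^{-1}U(x;\mu))\,\mathrm dx}{\int_\Omega e_\kappa(\eta^{-1}U(y;\mu))\,\mathrm dy}-\mu .\tag{1}$$

Here, $\mu$ is a probability measure on $\Omega=[0,1]$, $U$ is a utility, $\eta>0$ is the noise intensity, and

$$e_\kappa(z)=\left(\kappa z+\sqrt{\kappa^2z^2+1}\right)^{1/\kappa},\qquad 0<\kappa\le1 .\tag{2}$$

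Their main result (Proposition 2 in [4]) concerns a Lipschitz utility with $U\ge\underline U>0$. It states that, on finite time intervals, solutions to (1) converge in the variational norm to the solution to

$$\frac{\mathrm d\mu}{\mathrm dt}=\frac{U(x;\mu)_+^{1/\kappa}\,\mathrm dx}{\int_\Omega U(y;\mu)_+^{1/\kappa}\,\mathrm dy}-\mu ,\tag{3}$$

where $z_+=\max\{z,0\}$. Their proof gives the error $O(\eta)$.

Positivity is a real restriction, because adding a constant to $U$ changes (1). It fails for the fishery model in [4], whose authors suggested on computational grounds that it can sometimes be dropped. Later studies of related dynamics address continuity in $\kappa$ at fixed noise [5], a formal small-noise limit [6], and well-posedness under cost constraints [7]. To our knowledge, the result of [4] has remained the best available for the vanishing-noise limit of (1).

### 1.2 Objectives and Contributions

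Our objective is to find the limit of (1) without a sign condition on $U$. The difficulty lies at states where $\max_xU(x;\mu)=0$. There, (3) is undefined, and the Lipschitz constant of (1) is in general unbounded as $\eta\to+0$.

We identify the limit dynamic as a differential inclusion (**Proposition 1**). Our main result, **Proposition 2**, gives convergence rates away from these states, and through them when the passage is transversal and the best action is unique. **Proposition 3** treats non-transversal contact for smooth kernels and $\kappa\le2/3$. **Proposition 4** shows that the exponents are optimal and that unconditional convergence is false.

The key observation is that, during a transversal passage, the Lipschitz constant of (1) is controlled by the logarithmic time derivative of the denominator in (1). Its time integral is therefore only $O(\log(1/\eta))$.

Several ingredients have precedents. Combining transversality with a variation bound goes back to Bressan [8], and we use the standard error formula for Lipschitz semigroups [9]. The choice rule that we obtain for negative utilities is known in discrete choice as the weibit rule [10]. The spiral mechanism in our example of non-convergence was studied for non-Lipschitz ordinary differential equations by Drivas and Mailybaev [11].

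**Section 2** states the results, **Section 3** applies them to concrete utilities, and **Section 4** lists what remains open. The propositions are proved in **Appendix**.

## 2 Formulation and Analysis

### 2.1 Rational Logit Dynamic and Its Limit

Fix $\kappa\in(0,1]$ and set $p=1/\kappa$. Let $\mathfrak M$ be the set of Borel probability measures on $\Omega$. For a signed measure $\xi$ of total mass zero, put

$$\|\xi\|=\sup_{|\phi|\le1}\int\phi\,\mathrm d\xi,\qquad |\xi|_W=\sup_{\mathrm{Lip}(\phi)\le1}\int\phi\,\mathrm d\xi\le\|\xi\| .$$

The first is the variational norm, and the second metrizes weak convergence in $\mathfrak M$. We write $U_\mu=U(\cdot;\mu)$. As in [4], we always assume that, for some $K\ge1$,

$$|U|\le K,\qquad |U(x;\mu)-U(y;\nu)|\le K(|x-y|+\|\mu-\nu\|).\tag{4}$$

Some results also use a weak continuity condition: for each $\omega>0$ there is $K_\omega>0$ such that

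$$\|U_\mu-U_\nu\|_\infty\le\omega\|\mu-\nu\|+K_\omega|\mu-\nu|_W\quad\text{for all }\mu,\nu\in\mathfrak M.\tag{5}$$

Both conditions hold for the kernel utility

$$U(x;\mu)=\int_\Omega f(x,y)\,\mu(\mathrm dy),\tag{6}$$

where $f$ is continuous, and Lipschitz in $x$ uniformly in $y$. For (5), approximate $f$ uniformly by a polynomial.

For $u\in C(\Omega)$ and $\eta>0$, let $L_\eta(u)\in\mathfrak M$ have density proportional to $e_\kappa(u/\eta)$. For $\eta=0$, define

$$L_0(u)=\frac{u_+^{p}\,\mathrm dx}{\int u_+^{p}\,\mathrm dy}\ \text{ if }\max u>0,\qquad L_0(u)=\frac{|u|^{-p}\,\mathrm dx}{\int|u|^{-p}\,\mathrm dy}\ \text{ if }\max u<0.\tag{7}$$

In all these cases set $\mathcal L_\eta(u)=\{L_\eta(u)\}$. If $\max u=0$, let $\mathcal L_0(u)$ be the set of best responses, namely the probability measures on $\{u=0\}$.

A solution with noise intensity $\eta\ge0$ is a curve in $\mathfrak M$ satisfying

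$$\mu(t)=e^{-t}\mu(0)+\int_0^te^{s-t}q_s\,\mathrm ds,\qquad q_s\in\mathcal L_\eta(U_{\mu(s)})\ \text{ for a.e. }s,\tag{8}$$

where $s\mapsto q_s(A)$ is measurable for each Borel set $A$. For $\eta>0$, this is the integral form of (1), which has a unique global solution $\mu_\eta$ for each initial condition (Proposition 1 in [4]). For $\eta=0$, we call it a *limit solution*. Every solution satisfies

$$\|\mu(t)-\mu(s)\|\le2|t-s|.\tag{9}$$

Solutions compared in the propositions below share their initial condition, and $T>0$ is fixed.

### 2.2 Well-posedness and Convergence

The first proposition justifies the definition of a limit solution.

***Proposition 1***

*Assume (5). For any initial condition, every sequence $\eta_n\to+0$ has a subsequence along which $\sup_{0\le t\le T}|\mu_{\eta_n}(t)-\mu_0(t)|_W\to0$ for some limit solution $\mu_0$.*

We call a state $\mu_*$ *critical* if $\max U_{\mu_*}=0$, and a time critical if the solution is then at a critical state. A critical state is *simple* if $U_{\mu_*}$ has a single maximizer $x_*$ and, for some $\sigma\in\{-1,1\}$,

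$$\liminf_{x\to x_*,\ \|\mu-\mu_*\|\to0,\ s\to+0}\ \sigma\,\frac{U(x;\mu+s(\delta_{x_*}-\mu))-U(x;\mu)}{s}>0 .\tag{10}$$

This is a transversality condition. For (6), the quotient equals $f(x,x_*)-U(x;\mu)$, so (10) just says that $f(x_*,x_*)\ne0$. No concavity or nondegeneracy of the maximum is required.

We now state the main result. Put

$$E(\eta)=\sup_{0\le t\le T}\|\mu_\eta(t)-\mu_0(t)\|,\qquad\theta=\frac{2}{2+\kappa}.$$

***Proposition 2***

*Let $\mu_0$ be a limit solution on $[0,T]$, and write $u_t=U_{\mu_0(t)}$.*

*(a) Suppose that $\mu_0$ has no critical time. Then it is the only limit solution, and for small $\eta$,*

$$E(\eta)\le C\eta^2\int_0^T\!\!\int_\Omega(\eta+|u_t(x)|)^{1/\kappa-2}\,\mathrm dx\,\mathrm dt\tag{11}$$

*with $C$ independent of $\eta$. In particular:*

- *$E(\eta)=O(\eta^{\min\{2,1/\kappa\}})$.*
- *If $|u_t(x)|$ is bounded away from zero, for instance if $U\ge\underline U>0$, then $E(\eta)=O(\eta^2)$.*
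- *If $\{|u_t|\le s\}$ has Lebesgue measure $O(s)$ uniformly in $t$, then $E(\eta)=O(\eta^2)$ for $\kappa<1$ and $E(\eta)=O(\eta^2\log(1/\eta))$ for $\kappa=1$.*

*(b) Suppose that (5) holds and that every critical state visited by $\mu_0$ is simple. Then $\mu_0$ has finitely many critical times, it is the only limit solution, and*

$$E(\eta)=O(\eta^{\vartheta})\quad\text{for every }\vartheta<\theta .\tag{12}$$

Even without (5), a limit solution with a noncritical initial condition exists until its first critical time. This follows from Picard iteration in (8) and **Lemma 1**(b) in **Appendix**.

Transversality can be traded for smoothness if $\kappa$ is not too large. For a smooth kernel, call a critical state $\mu_*$ *nondegenerate* if $U_{\mu_*}$ has a single maximizer $x_*$, with $0<x_*<1$ and $U_{\mu_*}''(x_*)<0$.

***Proposition 3***

*Assume (6) with $f\in C^3(\Omega^2)$, and let $\kappa\le2/3$. Suppose that every critical state visited by a limit solution $\mu_0$ on $[0,T]$ is simple or nondegenerate. Then $\mu_0$ is the only limit solution, and $\sup_{0\le t\le T}|\mu_\eta(t)-\mu_0(t)|_W\to0$ as $\eta\to+0$.*

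Here $\mu_0$ may stay critical on a whole time interval and develop atoms.

### 2.3 Optimality

***Proposition 4***

*Let $\kappa\in(0,1]$.*

*(a) Each order listed in **Proposition 2**(a) is attained by a utility satisfying the corresponding assumption.*

*(b) There are a Lipschitz kernel and an initial condition satisfying the assumptions of **Proposition 2**(b) such that $\limsup_{\eta\to+0}\eta^{-\vartheta}E(\eta)=+\infty$ for every $\vartheta>\theta$.*

*(c) For $f(x,y)=-x$, the maximizer is always unique, but $\mu_\eta(t)$ has no limit in the variational norm for any $t>0$.*

*(d) Let*

$$f(x,y)=\cos\left(2\pi(x-y)-\tfrac\pi4\right)-\tfrac14\cos\left(2\pi x-\tfrac\pi4\right),\tag{13}$$

*and take the critical initial condition $(1+\frac12\cos2\pi x)\,\mathrm dx$. Then $f(x,x)>0$ for all $x$, but $\mu_\eta(t)$ has no weak limit as $\eta\to+0$ for any $t\in(0,1/16]$.*

*(e) If $\kappa>2/3$, there is a quadratic kernel whose only critical state is nondegenerate and is the initial condition of two different limit solutions.*

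By (c) and (d), neither requirement in the definition of a simple state can be omitted from **Proposition 2**(b).

## 3 Application

We first revisit the fishing competition in [4]. With the parameter values used there, $\kappa=1$ and

$$U(x;\mu)=-0.27x^2+0.23\int|x-y|\,\mu(\mathrm dy)+\Big(0.2-\int\psi(y-x)\,\mu(\mathrm dy)\Big)_+,\tag{14}$$

where $\psi(z)=\min\{1,(1+500z)_+\}$. This utility satisfies (4). At the uniform initial condition of [4], it has $U(1/2;\mu)=-0.01$, so the convergence result of [4] does not apply.

Let $\bar y$ be the mean of $\mu$. Since $\psi(y-1)\le y$ on $\Omega$, we have

$$U(0;\mu)\ge0.23\bar y,\qquad U(1;\mu)\ge0.16-1.23\bar y .$$

Separating the cases $\bar y\ge0.1$ and $\bar y\le0.1$ gives $\max U_\mu\ge0.023$ for every $\mu$. **Proposition 2**(a) therefore proves convergence to (3) with error $O(\eta)$, for every initial condition and every $T$. This confirms the convergence observed numerically in [4].

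The assumptions can also be checked in advance for three classes of kernels (6).

**Symmetric kernels.** Let $f(x,y)=f(y,x)$, and suppose that the mean utility $P=\int U_\mu\,\mathrm d\mu$ is initially positive. Along a limit solution, as long as $P>0$, we have $\max U_\mu>0$ and $\dot P=2\int U_\mu\,\mathrm dq_t-2P\ge-2P$. Hence no critical state is reached, and **Proposition 2**(a) holds for every $T$.

**Concave kernels.** Let $f$ be strictly concave in $x$, with $f(x,x)\neq0$ for all $x$. Every critical state is simple, so **Proposition 2**(b) holds for every initial condition and every $T$. An example is $f=1-A(x-y)^2$ with $A>4$, for which $\max U_\mu=1-A\,\mathrm{Var}(\mu)$. By **Lemma 2**, solutions starting close enough to a critical state, with variance above $1/A$, do pass from the negative regime to the positive one.

**Smooth concave kernels.** Let $f\in C^3$ satisfy $\partial_x^2f<0$ and $\partial_xf(0,y)>0>\partial_xf(1,y)$. Every critical state is nondegenerate. For $\kappa\le2/3$, **Proposition 3** then holds for every initial condition and every $T$, whatever constant is added to $f$.

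## 4 Conclusion

We extended the vanishing-noise limit of the rational logit dynamic to Lipschitz utilities of arbitrary sign. We found the optimal exponents for trajectories that avoid critical states and, under (5), for those that meet only simple ones. We also showed that the limit can fail to exist at other critical states.

Our conditions are sufficient, and we do not claim that they characterize convergence. We have not decided whether (12) holds at $\vartheta=\theta$. For $\kappa>2/3$, we proved non-uniqueness of limit solutions at a nondegenerate state, which leaves open whether the noise always selects one of them. Estimates uniform in $T$ are also open.

## Appendix

Set $\varepsilon=\eta/(2\kappa)$, and assume $\varepsilon\le1/2$. The letters $C,c$ denote positive constants independent of $\eta$, while $C_\eta$ may depend on it.

### *Preliminary estimates*

Define $h(z)=(z+\sqrt{z^2+4\varepsilon^2})/2$, so that $h(z)=z_+$ when $\eta=0$. This function is nondecreasing and 1-Lipschitz. For $\eta>0$, we have $e_\kappa(z/\eta)=(h(z)/\varepsilon)^p$ and

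$$h(z)h(-z)=\varepsilon^2,\qquad h(z)-z_+=\frac{\varepsilon^2}{h(|z|)},\qquad\frac{h'(z)}{h(z)}=\frac1{\sqrt{z^2+4\varepsilon^2}},\tag{15}$$

$$\max\{\varepsilon,|z|\}\le h(|z|)\le\varepsilon+|z|.\tag{16}$$

Thus $L_\eta(u)$ has density proportional to $h(u)^p$ if $\eta>0$ or $\max u>0$. If $\max u<0$, it has density proportional to $h(|u|)^{-p}$ for all $\eta\ge0$. For nonnegative $g_1,g_2$ with positive integrals,

$$\Big\|\frac{g_1}{\int g_1}-\frac{g_2}{\int g_2}\Big\|_{L^1}\le\frac{2\|g_1-g_2\|_{L^1}}{\int g_1}.\tag{17}$$

***Lemma 1***

*Let $u,v,u_n$ be $K$-Lipschitz functions bounded by $K$, and put $m=\max u$.*

*(a) If $m<0$, then $\|L_\eta(u)-L_0(u)\|\le2p\varepsilon^2/m^2$. If $m>0$, then $\int u_+^p\,\mathrm dx\ge cm^{p+1}$ and, for $\eta>0$,*

$$\|L_\eta(u)-L_0(u)\|\le Cm^{-p-1}\varepsilon^2\int(\varepsilon+|u|)^{p-2}\,\mathrm dx\le Cm^{-p-1}\varepsilon^{\min\{2,p\}} .$$

*(b) If $\max u$ and $\max v$ have the same sign and modulus at least $m_0>0$, then $\|L_\eta(u)-L_\eta(v)\|\le C(m_0)\|u-v\|_\infty$, including for $\eta=0$.*

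*(c) Let $m=0$, $u_n\to u$ uniformly, $0\le\eta_n\to0$, and $q_n\in\mathcal L_{\eta_n}(u_n)$. Then $q_n(\{u\le-b\})\to0$ for every $b>0$.*

*Proof.* (a) If $m<0$, then $|u|\le h(|u|)\le|u|(1+\varepsilon^2/m^2)$. Apply (17) to $|u|^{-p}$ and $h(|u|)^{-p}$.

If $m>0$, then $u\ge m/2$ on an interval of length $m/(2K)$, which gives the lower bound. By (15),

$$0\le h(u)^p-u_+^p\le p\,h(|u|)^{p-1}(h(u)-u_+)=p\varepsilon^2h(|u|)^{p-2}.$$

Now use (16) and (17).

(b) In the positive case, $h(z)^p$ is Lipschitz on $[-K,K]$ uniformly in $\eta$, and $\int h(u)^p\ge cm_0^{p+1}$. In the negative case, $h(z)^{-p}$ is Lipschitz and bounded away from zero on $[m_0,K]$, uniformly in $\eta$. Apply (17).

(c) Let $u_n$ attain its maximum $m_n$ at $x_n$, so that $m_n\to0$. For large $n$, we have $u_n\le-b/2$ on $F=\{u\le-b\}$. If $\eta_n>0$, then (15) and (16) give $h(u_n)\le2\varepsilon_n^2/b$ on $F$, and $h(u_n(x))\ge\varepsilon_n^2/(\varepsilon_n+|m_n|+K|x-x_n|)$ on $\Omega$. Hence

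$$q_n(F)\le(2/b)^p\Big(\int_0^{1/2}(\varepsilon_n+|m_n|+Ky)^{-p}\,\mathrm dy\Big)^{-1}.$$

The same bound follows from (7) if $\eta_n=0$ and $m_n<0$. It tends to zero because $p\ge1$. In the remaining case, $q_n(F)=0$. □

### *Proof of Proposition 1*

Write $q^n_t=L_{\eta_n}(U_{\mu_{\eta_n}(t)})$. By (9) and the Arzelà–Ascoli theorem, a subsequence of $\mu_{\eta_n}$ converges uniformly in $|\cdot|_W$ to a curve $\mu_0$. Along a further subsequence, the measures $q_t^n(\mathrm dx)\,\mathrm dt$ converge weakly on $[0,T]\times\Omega$. Their time marginal is the Lebesgue measure, so the limit disintegrates as $q_t(\mathrm dx)\,\mathrm dt$.

The convergence extends to test functions $\chi(t)\phi(t,x)$ with $\chi$ bounded and measurable and $\phi$ continuous, by approximating $\chi$ in $L^1$. In particular, $\mu_0$ and $q$ satisfy the equality in (8).

Put $u_t=U_{\mu_0(t)}$. By (4) and (5), $u_t(x)$ is jointly continuous and $U_{\mu_{\eta_n}(t)}\to u_t$ uniformly. At noncritical times, **Lemma 1**(a),(b) gives $q_t^n\to L_0(u_t)$. At critical times, **Lemma 1**(c) gives $\int|u_t|\,\mathrm dq^n_t\to0$. By dominated convergence, $q_t=L_0(u_t)$ at almost every noncritical time, and $\int|u_t|\,\mathrm dq_t=0$ at almost every critical time. Thus $q_t\in\mathcal L_0(u_t)$ almost everywhere. □

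### *Estimates near a simple state*

In this part, assume (5). Fix a simple state $\mu_*$ with $x_*$ and $\sigma$ as in (10), and choose $\gamma>0$ so that the lower limit in (10) exceeds $2\gamma$. Also fix $\beta\in(0,\gamma]$, on which constants may depend. Put

$$B_\rho=\{\mu\in\mathfrak M:\|\mu-\mu_*\|\le\rho\},\qquad J=\{x\in\Omega:|x-x_*|<r\}.$$

***Lemma 2***

*There are $\omega,r,b,\rho,\eta_1>0$ with $2\omega+2K_\omega r\le\beta$ such that the following hold for $0\le\eta\le\eta_1$.*

*(a) For $\mu\in B_\rho$, we have $U_\mu\le-b$ outside $J$, $\max U_\mu>-b$, and $|q-\delta_{x_*}|_W\le r$ for all $q\in\mathcal L_\eta(U_\mu)$.*

*(b) While a solution to (8) stays in $B_\rho$, its utility $u_t=U_{\mu(t)}$ satisfies*

$$\sigma(u_t(x)-u_s(x))\ge\gamma(t-s)\quad\text{for }x\in J,\ s\le t.\tag{18}$$

*The same inequality holds for $\max u_t$.*

*Proof.* Take $\omega=\beta/4$. Choose $r\le\beta/(4K_\omega)$ and $\rho$ so that the expression in (10) is at least $2\gamma$ for $x\in J$, $\mu\in B_\rho$, and small $s$. Since the maximizer is unique, $U_{\mu_*}\le-2b$ outside $J$ for some $b>0$. Requiring $K\rho<b$ gives the first two claims of (a). The third holds for small $\rho$ and $\eta_1$, since otherwise there would be a sequence contradicting **Lemma 1**(c).

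By (8), $\mu(t+\tau)=\mu(t)+s(\bar q-\mu(t))$, where $s=1-e^{-\tau}$ and $\bar q$ is an average of the choices made during $[t,t+\tau]$. By (a), $|\bar q-\delta_{x_*}|_W\le r$. By (5), replacing $\bar q$ with $\delta_{x_*}$ changes the utility by at most $s(2\omega+K_\omega r)\le s\gamma$. Hence, for $x\in J$, the Lipschitz function $t\mapsto\sigma u_t(x)$ has lower right derivative at least $\gamma$. This proves (18). The last claim follows because the maximum is attained in $J$. □

Let $\Phi_t$ be the flow of (1). The next lemma shows that it amplifies perturbations only by a small power of $1/\eta$.

***Lemma 3***

*For $0<\eta\le\eta_1$, $\mu,\nu\in B_{\rho/2}$, and $0\le t\le\rho/4$,*

$$\|\Phi_t\mu-\Phi_t\nu\|\le C\varepsilon^{-2p\beta/\gamma}\|\mu-\nu\|.\tag{19}$$

*Proof.* Both trajectories stay in $B_\rho$ by (9). Put $u_t=U_{\Phi_t\mu}$, $q_t=L_\eta(u_t)$, and

$$R_t=\sqrt{u_t^2+4\varepsilon^2},\qquad\ell(t)=p\int R_t^{-1}\,\mathrm dq_t,\qquad Z(t)=\int h(u_t)^p\,\mathrm dx .$$

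We have $|\partial_tu_t|\le2K$ almost everywhere, and $R_t\ge b$ outside $J$. By (15) and (18), for almost every $t$,

$$\sigma\frac{\mathrm d}{\mathrm dt}\log Z=p\int\frac{\sigma\,\partial_tu_t}{R_t}\,\mathrm dq_t\ge\gamma\,\ell(t)-\frac{p(\gamma+2K)}b .$$

Since $(\varepsilon^2/(K+1))^p\le Z\le(K+1)^p$, integration gives

$$\int_0^{\rho/4}\ell(t)\,\mathrm dt\le\frac{2p}\gamma\log\frac1\varepsilon+C.\tag{20}$$

By (15), the derivative $D_tv$ of $L_\eta$ at $u_t$ in the direction $v$ satisfies

$$\int\phi\,\mathrm d(D_tv)=p\int\Big(\phi-\int\phi\,\mathrm dq_t\Big)\frac v{R_t}\,\mathrm dq_t .$$

Thus $\|D_tv\|\le2\ell\|v\|_\infty$. If $\phi$ is 1-Lipschitz, then $|\phi-\int\phi\,\mathrm dq_t|$ is at most $2r$ on $J$ by **Lemma 2**(a), and at most $1$ elsewhere. Thus $|D_tv|_W\le(2r\ell+p/b)\|v\|_\infty$.

Introduce the norm $N(\xi)=\omega\|\xi\|+K_\omega|\xi|_W$, which is equivalent to $\|\xi\|$ with constants independent of $\eta$. The two bounds combine to give

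$$N(D_tv)\le(\beta\ell(t)+C)\|v\|_\infty .\tag{21}$$

Put $\xi_t=\Phi_t\nu-\Phi_t\mu$ and $v_t=U_{\Phi_t\nu}-u_t$. By (5), $\|v_t\|_\infty\le N(\xi_t)$. For fixed $\eta$, the first two derivatives of $L_\eta$ are bounded on bounded subsets of $C(\Omega)$. Consequently, $\|v_t\|_\infty\le C_\eta\|\mu-\nu\|$ and

$$N\big(L_\eta(u_t+v_t)-L_\eta(u_t)-D_tv_t\big)\le C_\eta\|v_t\|_\infty^2 .$$

If $\|\mu-\nu\|$ is below a threshold that depends on $\eta$ but not on $\mu$, this remainder is at most $\|v_t\|_\infty$. Then (8) and (21) yield

$$N(\xi_t)\le N(\xi_0)+\int_0^t(\beta\ell(s)+C)N(\xi_s)\,\mathrm ds .$$

Gronwall's lemma and (20) give (19) for such pairs. For a general pair, subdivide the segment from $\mu$ to $\nu$, which lies in $B_{\rho/2}$, and add the estimates. □

***Lemma 4***

*Let a limit solution, with choices $q_t$ and utility $u_t$, stay in $B_\rho$ on a compact time interval $I$. For small $\eta>0$,*

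$$\int_I\|L_\eta(u_t)-q_t\|\,\mathrm dt\le C\varepsilon^\theta\log(1/\varepsilon).\tag{22}$$

*Proof.* Put $m_t=\max u_t$. By **Lemma 2**(b), $m_t$ vanishes at most once, so $q_t=L_0(u_t)$ almost everywhere. The integral then depends only on the family $(u_t)$. Reversing its parametrization if necessary, we assume $\sigma=1$.

By **Lemma 1**(a), the times with $m_t<0$ contribute at most

$$\int_0^\infty\min\{2,\,2p\varepsilon^2/(\gamma\tau)^2\}\,\mathrm d\tau\le C\varepsilon .$$

The times with $m_t>0$, if any, form an interval with endpoints $t_0\le t_1$, on which $m_t\ge\gamma(t-t_0)$. Put $n(t)=\|(u_t)_+\|_{L^p}$. By **Lemmas 1** and **2**, $n$ is nondecreasing and

$$c(t-t_0)^{1+1/p}\le n(t)\le K.\tag{23}$$

Set $s=\varepsilon^\theta$, so that $\varepsilon^2=s^{2+1/p}$, and take $\eta$ so small that $\gamma s<b$. The times in $[t_0,t_1]$ within distance $s$ of an endpoint contribute at most $4s$. We may therefore assume $t_1-t_0>2s$ and consider $t\in[t_0+s,t_1-s]$.

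Since $h$ is nondecreasing and 1-Lipschitz,

$$h(u_t)\le(u_t+\gamma s)_++h(-\gamma s)\le(u_{t+s})_++\frac{\varepsilon^2}{\gamma s}.$$

The second inequality uses (18) on $J$, and $u_t+\gamma s<0$ outside $J$. Hence $\|h(u_t)\|_{L^p}\le n(t+s)+\varepsilon^2/(\gamma s)$. Using (17), $h(u_t)\ge(u_t)_+$, and $1-y^{-p}\le p\log y$, we obtain

$$\|L_\eta(u_t)-L_0(u_t)\|\le2p\log\frac{\|h(u_t)\|_{L^p}}{n(t)}\le2p\Big(\log\frac{n(t+s)}{n(t)}+\frac{\varepsilon^2}{\gamma s\,n(t)}\Big).$$

The integral of the first term in the parentheses telescopes to

$$\int_{t_1-s}^{t_1}\log n\,\mathrm dt-\int_{t_0+s}^{t_0+2s}\log n\,\mathrm dt\le s\log\frac K{n(t_0+s)}\le Cs\log\frac1s .$$

By (23), the integral of the second term is at most $C\varepsilon^2s^{-1-1/p}=Cs$. Adding the contributions gives (22). □

### *Proof of Proposition 2*

Let $q_t$ be the choices of $\mu_0$, and put

$$e(t)=\|\mu_\eta(t)-\mu_0(t)\|,\qquad\Delta(t)=\|L_\eta(u_t)-q_t\| .$$

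**Step 1: intervals without critical times.** On such an interval $[t_0,t_1]$, we have $|\max u_t|\ge2m_0$ for some $m_0>0$. As long as $e\le m_0/K$, (8) and **Lemma 1**(b) give $e(t)\le e(t_0)+\int_{t_0}^t(Ce+\Delta)\,\mathrm ds$. Gronwall's lemma and the continuity of $e$ yield

$$\sup_{[t_0,t_1]}e\le C\Big(e(t_0)+\int_{t_0}^{t_1}\Delta\,\mathrm dt\Big),\tag{24}$$

provided that the right-hand side is below $m_0/K$. By **Lemma 1**(a), $\Delta=O(\eta)$ on this interval.

Taking the interval $[0,T]$ and inserting the bounds of **Lemma 1**(a) proves (11). Its first two consequences are immediate, as is the third when $p\ge2$. For $p<2$, split $\Omega$ according to the dyadic size of $\eta+|u_t|$. This bounds the inner integral in (11) by $C\sum_j(2^j\eta)^{p-1}$, summed over $j\ge0$ with $2^j\eta\le2K$. The sum is $O(1)$ for $p>1$ and $O(\log(1/\eta))$ for $p=1$.

**Step 2: passage through a critical time.** Under the assumptions of (b), critical times are isolated by **Lemma 2**(b). They form a closed set, so their number $k$ is finite. Fix $\vartheta\in(0,\theta)$ and put $\alpha=(\theta-\vartheta)/(k+1)$.

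At each critical time, choose $\beta$ with $2p\beta/\gamma\le\alpha$. Then choose a neighborhood $[t_0,t_1]$ of this time in $[0,T]$, of length at most $\rho/4$, on which $\mu_0\in B_{\rho/4}$. We take these neighborhoods disjoint.

For $t\in[t_0,t_1]$, divide $[t_0,t]$ by points $s_i$ with a small spacing $\tau$. For fixed $\eta$, (8) and (9) give

$$\|\Phi_\tau\mu_0(s_i)-\mu_0(s_{i+1})\|\le\int_{s_i}^{s_{i+1}}\Delta\,\mathrm ds+C_\eta\tau^2 .$$

Both measures on the left lie in $B_{\rho/2}$. Apply $\Phi_{t-s_{i+1}}$ to them, use **Lemma 3**, sum over $i$, and let $\tau\to0$. The differences telescope, so

$$\|\Phi_{t-t_0}\mu_0(t_0)-\mu_0(t)\|\le C\varepsilon^{-\alpha}\int_{t_0}^{t}\Delta\,\mathrm ds .$$

If $e(t_0)\le\rho/4$, then **Lemmas 3** and **4** give

$$\sup_{[t_0,t_1]}e\le C\varepsilon^{-\alpha}\big(e(t_0)+\varepsilon^\theta\log(1/\varepsilon)\big).\tag{25}$$

Starting from $e(0)=0$, apply (24) and (25) on successive intervals. After $j$ critical times, the error is at most $C\varepsilon^{\theta-j\alpha}\log(1/\varepsilon)$. This tends to zero, so the smallness conditions hold at every stage when $\eta$ is small. Since $\theta-k\alpha>\vartheta$, we obtain (12).

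**Step 3: uniqueness.** A limit solution starting at a noncritical or simple state has no further critical time on a short interval, by continuity or by **Lemma 2**(b). Steps 1 and 2 identify it there with the limit of the solutions to (1) starting at that state. Two limit solutions therefore cannot separate at such a state, and $\mu_0$ visits no other states. □

### *Proof of Proposition 3*

By **Proposition 1**, uniqueness implies the asserted convergence. By Step 3 above, it remains to prove short-time uniqueness from a nondegenerate state $\mu_*$.

Let $\mathcal U$ be the convex set of utilities $U_\mu$ with $\|\mu-\mu_*\|$ sufficiently small. These functions are bounded in $C^3$, close to $U_{\mu_*}$ in $C^2$, and satisfy $u''\le-c$ on a fixed neighborhood of $x_*$. Each $u\in\mathcal U$ therefore has a single maximizer $x_u$, close to $x_*$. With $m=\max u$ and $y=x-x_u$, we have

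$$cy^2\le m-u\le Cy^2\ \text{ on }\Omega,\qquad|x_u-x_{\tilde u}|\le C\|u-\tilde u\|_{C^1}.\tag{26}$$

Thus $\mathcal L_0$ is single-valued on $\mathcal U$, with $L_0(u)=\delta_{x_u}$ if $m=0$. Put

$$|\xi|_2=\sup_{\|\phi\|_{C^2}\le1}\int\phi\,\mathrm d\xi,\qquad\lambda(s)=1+(\log(1/s))_+ .$$

The function $s\lambda(s)$, extended by zero at $s=0$, is nondecreasing.

We first record a cancellation. For every bounded Borel function $\chi\ge0$,

$$\Big|\int y\,\chi(u)\,\mathrm dx\Big|\le C\int y^2\chi(u)\,\mathrm dx.\tag{27}$$

To see this, use the coordinate $\zeta=\operatorname{sgn}(y)\sqrt{m-u}$ on $\{|\zeta|\le\zeta_0\}$, with a small fixed $\zeta_0$. Taylor's formula gives $y\,\mathrm dy=(2\zeta/|u''(x_u)|+O(\zeta^2))\,\mathrm d\zeta$, with $\mathrm dy/\mathrm d\zeta$ bounded above and below. The odd term integrates to zero against $\chi(m-\zeta^2)$, and the remainder is bounded by the right-hand side of (27). Outside this set, $|y|\le Cy^2$.

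Now let $m\ne0$ and $q=L_0(u)$. We claim that

$$\int\frac{\mathrm dq}{|u|}\le\frac C{|m|},\qquad\int\frac{y^2\,\mathrm dq}{|u|}\le C,\qquad\int y^2\,\mathrm dq\le C|m|\lambda(|m|).\tag{28}$$

If $m>0$, then (26) shows that $q$ is supported in $\{y^2\le Cm\}$, that $\int u_+^p\ge cm^{p+1/2}$, and that $\int u_+^{p-1}\le Cm^{p-1/2}$. These facts give (28).

If $m<0$, then $|u|$ is comparable to $|m|+y^2$, which gives the first two bounds. Moreover, $\int|u|^{-p}\ge c|m|^{1/2-p}$, and

$$\int y^2|u|^{-p}\,\mathrm dx\le C|m|^{3/2-p}\int_0^{|m|^{-1/2}}\frac{z^2\,\mathrm dz}{(1+z^2)^p}\le C|m|^{3/2-p}\lambda(|m|).$$

The last step uses $p\ge3/2$. This proves the third bound.

For $\|\phi\|_{C^2}\le1$ and $v\in C^1$, we have $(\phi-\phi(x_u))v=\phi'(x_u)v(x_u)y+O(\|v\|_{C^1}y^2)$. Taking $v=1$ and using (27) and (28), we obtain

$$|L_0(u)-\delta_{x_u}|_2\le C|m|\lambda(|m|).\tag{29}$$

The derivative of $\int\phi\,\mathrm dL_0(u)$ in the direction $v$ is $p\int(\phi-\int\phi\,\mathrm dq)\,v|u|^{-1}\mathrm dq$ for either sign of $m$. Add and subtract $\phi(x_u)$. By (27)–(29), the modulus of this derivative is at most

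$$C\|v\|_{C^1}\Big(\int\frac{y^2\,\mathrm dq}{|u|}+|m|\lambda(|m|)\int\frac{\mathrm dq}{|u|}\Big)\le C\|v\|_{C^1}\lambda(|m|).\tag{30}$$

Take $u,\tilde u\in\mathcal U$ with $d=\|u-\tilde u\|_{C^1}>0$. If $|\max u|\le2d$, apply (29) to both functions and use (26). Otherwise, the maximum has modulus at least $d$ along the segment from $u$ to $\tilde u$, and we integrate (30). In both cases,

$$|L_0(u)-L_0(\tilde u)|_2\le Cd\,\lambda(d).$$

Since $f\in C^3$, we also have $\|U_\mu-U_\nu\|_{C^1}\le C|\mu-\nu|_2$. For a short time, the $|\cdot|_2$-distance $D$ between two limit solutions starting at $\mu_*$ thus satisfies $D(t)\le C\int_0^tD\lambda(D)\,\mathrm ds$. Because $\int_0^1\mathrm ds/(s\lambda(s))=\infty$, Osgood's lemma gives $D=0$. □

### *Proof of Proposition 4*

**(a)** If $U=u(x)$ does not depend on $\mu$, then $E(\eta)=(1-e^{-T})\|L_\eta(u)-L_0(u)\|$.

For $u=1+x$, the expansion $h(u)^p=u^p(1+p\varepsilon^2u^{-2}+O(\varepsilon^4))$ gives $E(\eta)\ge c\eta^2$, because $u^{-2}$ is not constant.

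For $u=(x-1/2)_+$, the interval $[0,1/2]$ has mass zero under $L_0(u)$ and mass at least $c\varepsilon^p$ under $L_\eta(u)$.

For $u=x-1/2$ and $p=1$, the same interval has mass zero under $L_0(u)$. Under $L_\eta(u)$, its mass is at least $c\int_0^{1/2}\varepsilon^2(\varepsilon+s)^{-1}\mathrm ds$, which has order $\varepsilon^2\log(1/\varepsilon)$.

**(b)** Put $a_k=2^{-k!}$ and $S=\bigcup_{k\ge2}[a_k,2a_k]$. Let $-g(x)$ be the Lebesgue measure of $S\cap[0,x]$, and take

$$f(x,y)=g(x)+1-y,\qquad\mu(0)=\delta_1 .$$

The only maximizer of $U_\mu$ is $0$, and $\max U_\mu=\int(1-y)\,\mathrm d\mu$. The only critical state is $\delta_1$, and it is simple since $f(0,0)=1$. Every solution satisfies $0\le\max U_{\mu(t)}\le t$.

Let $k$ be large, $t\le a_k$, and $A_k=[2a_k,1)$. Since $g\le-a_k$ on $A_k$, the limit solution gives $A_k$ no mass up to time $a_k$.

Now consider $\mu_\eta$ with $\varepsilon\le a_k$. On $[0,2a_k]$, we have $h(U)\le2a_k$. On $[2a_k,a_{k-1}]$, we have $g\ge-2a_k$, so $h(U)\ge\varepsilon^2/(3a_k)$. Define $\varepsilon_k$ by

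$$(a_{k-1}-2a_k)\Big(\frac{\varepsilon_k^2}{3a_k}\Big)^p=(2a_k)^{p+1}.$$

Since $a_{k-1}=a_k^{1/k}$, we have $\varepsilon_k=a_k^{1/\theta+o(1)}$, which is below $a_k$ for large $k$. For $\eta_k=2\kappa\varepsilon_k$, the choice distribution therefore gives $A_k$ mass at least $1/2$ throughout $[0,a_k]$. By (8),

$$E(\eta_k)\ge\tfrac12(1-e^{-a_k})=\eta_k^{\theta+o(1)}.$$

**(c)** By **Lemma 1**(c), $L_\eta(-x)\to\delta_0$ weakly. A limit of $\mu_\eta(t)$ in the variational norm would therefore equal $e^{-t}\mu(0)+(1-e^{-t})\delta_0$. Since $L_\eta(-x)$ has a density, the distance from $\mu_\eta(t)$ to this measure is $2(1-e^{-t})$ for every $\eta$.

**(d)** Put $w(t)=\int e^{2\pi ix}\,\mathrm d\mu_\eta(t)-1/4$. Then $w(0)=0$ and $U=\operatorname{Re}(e^{-2\pi ix}e^{i\pi/4}w)$. Let $G(r)$ be the mean of $X=\cos2\pi x$ under the density proportional to $e_\kappa(rX)$. By periodicity and symmetry,

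$$\dot w=e^{i\pi/4}V(w/\eta)-\tfrac14-w,\qquad V(Y)=G(|Y|)\frac Y{|Y|},\quad V(0)=0.\tag{31}$$

The function $G$ is smooth with $G(0)=0$, so $V$ is locally Lipschitz. Its derivative $G'(r)$ is the covariance of $X$ and $X/\sqrt{1+\kappa^2r^2X^2}$, which is positive. The limit $G(\infty)=\int X_+^{p+1}/\int X_+^p$ is nondecreasing in $p$ and equals $\pi/4$ at $p=1$. We can therefore fix $A>0$ with $G(A)\ge1/\sqrt2$.

We first show that $w$ leaves the disk of radius $A\eta$. As $\eta\to+0$, the functions $Y_\eta(\tau)=w(\eta\tau)/\eta$ converge locally uniformly to the solution to

$$Y'=e^{i\pi/4}\nabla H(Y),\quad Y(0)=0,\qquad H(Y)=\int_0^{|Y|}G(r)\,\mathrm dr-\tfrac14\operatorname{Re}(e^{i\pi/4}Y).$$

The function $H$ is convex, with $H(0)=0$ and $\nabla H(0)\ne0$. It thus has no stationary point in $\{H\ge0\}$. Along $Y$, we have $\mathrm dH/\mathrm d\tau=|\nabla H|^2/\sqrt2$. If $Y$ were bounded, this derivative would have a positive lower bound while $H(Y)$ stayed bounded, which is impossible. Hence $|Y(\tau_0)|>A$ for some $\tau_0$, and $|w(\eta\tau_0)|>A\eta$ for small $\eta$.

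Write $w=\varrho e^{i\varphi}$ for $\eta\tau_0\le t\le1/16$. By (9), $\varrho\le2t\le1/8$. While $\varrho\ge A\eta$, (31) gives

$$\dot\varrho\ge\tfrac12-\tfrac14-\tfrac18=\tfrac18,\qquad\varrho\dot\varphi\ge\tfrac12-\tfrac14=\tfrac14 .$$

The condition $\varrho\ge A\eta$ therefore persists. For fixed $t\in(0,1/16]$ and small $\eta$, we obtain

$$\varrho(t)\ge\frac t9,\qquad\varphi(t)-\varphi(\eta\tau_0)\ge\frac18\log\frac t{\eta\tau_0}.$$

Since $Y_\eta(\tau_0)\to Y(\tau_0)\ne0$, the angle $\varphi(\eta\tau_0)$ can be chosen bounded and continuous in $\eta$. Then $\varphi(t)$ is continuous in $\eta$ and tends to $+\infty$. As $\eta\to+0$, the point $w(t)$ thus winds around the origin infinitely often, at distance at least $t/9$. So $\mu_\eta(t)$ has no weak limit.

**(e)** Take $f(x,y)=-(x-\frac12)^2-(y-\frac12)^2$. Then $U_\mu=-(x-\frac12)^2-s$, where $s=\int(y-\frac12)^2\,\mathrm d\mu$. The only critical state is $\delta_{1/2}$. It is nondegenerate, and it is a constant limit solution.

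For $0<s\le1$, let $Q_s=L_0(-(x-\frac12)^2-s)$. Its second moment about $1/2$ is

$$M(s)=\frac{\int_{-1/2}^{1/2}y^2(s+y^2)^{-p}\,\mathrm dy}{\int_{-1/2}^{1/2}(s+y^2)^{-p}\,\mathrm dy}\ge cs^{p-1/2},$$

because the numerator is bounded below and the denominator is at most $Cs^{1/2-p}$. Since $p<3/2$, the function $1/(M(s)-s)$ is positive and integrable near zero. Hence $\dot s=M(s)-s$, $s(0)=0$, has a solution that is positive for small $t>0$.

Define $\mu(t)$ by the equality in (8), with $\mu(0)=\delta_{1/2}$ and $q_t=Q_{s(t)}$. Its second moment about $1/2$ is $\int_0^te^{\tau-t}M(s(\tau))\,\mathrm d\tau=s(t)$. It is therefore a second limit solution for a short time, and it extends to $[0,T]$ by **Proposition 1**. □
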